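# Separating the de Farias–Nemhauser Inequalities Is NP-Complete, but Polynomial in the Ratio of the Job Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Farias and Nemhauser introduced a family of valid inequalities for the generalized assignment polytope, and suspected that separating them is NP-hard even at points of the LP relaxation. We prove this, already for two processors. Our construction also shows that exact separation of knapsack cover inequalities is NP-complete, and that the polytope defined by either family can have extension complexity $2^{\Omega(m/\log m)}$ with $m$ jobs. We then show that hardness of separation requires jobs of very different sizes. At any point of the LP relaxation, a most violated inequality can be found in time polynomial in the input length and in the largest ratio of two positive sizes on a processor. Under the Exponential Time Hypothesis, this dependence on the ratio is optimal up to the constant in the exponent.

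Keywords: integer programming, generalized assignment, separation, knapsack cover, flow cover

## 1 Introduction

In the *Generalized Assignment Problem* (GAP), each job of $M=\{1,\dots,m\}$ must be placed on one processor of $N=\{1,\dots,n\}$, where $m,n\ge2$. Processor $j$ has integer capacity $b_j>0$, and on it job $i$ has integer size $a_{ij}\ge0$. A linear cost is minimized subject to

$$\sum_{i\in M}a_{ij}x_{ij}\le b_j,\quad j\in N,\tag{1}$$

$$\sum_{j\in N}x_{ij}=1,\quad i\in M,\tag{2}$$

$$x_{ij}\in\{0,1\},\quad i\in M,\ j\in N.\tag{3}$$

De Farias and Nemhauser [4] work with the weaker form

$$\sum_{j\in N}x_{ij}\le1,\quad i\in M,\tag{4}$$

of (2). As in [4], $LPS$ is the set of $x\ge0$ that satisfy (1) and (4), and $PS^1$ is the convex hull of the points of $LPS$ in which

$$\text{no job has a positive variable on two processors.}\tag{5}$$

Fix $t\in N$ and write $a_i=a_{it}$, $b=b_t$, and $z_i=\sum_{j\ne t}x_{ij}$. We use the notation $a(I)=\sum_{i\in I}a_i$ and $u^+=\max\{u,0\}$. A set $I\subseteq M$ is a *cover* if its *excess* $\lambda=a(I)-b$ is positive. The main theorem of [4] is that

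$$\sum_{i\in I}a_ix_{it}+\sum_{i\in I}(a_i-\lambda)^+z_i\le b\tag{6}$$

defines a facet of $PS^1$ whenever the cover $I$ contains a job with $a_i>\lambda$. For the other covers (6) holds throughout $LPS$, so it is harmless to admit all covers. We denote by $Q$ the set of points of $LPS$ that satisfy (6) for all processors and covers.

Let $s_i=1-x_{it}-z_i$ be the slack in (4). The left side of (6) exceeds the right side by

$$\Phi(I)=\lambda-\sum_{i\in I}\bigl(a_is_i+\min\{a_i,\lambda\}z_i\bigr),\tag{7}$$

which we call the *violation*. When (2) holds, (6) therefore becomes

$$\sum_{i\in I}\min\{a_i,\lambda\}z_i\ge\lambda.\tag{8}$$

These are the knapsack cover inequalities of Carr, Fleischer, Leung and Phillips [2] for the constraint $\sum_i a_iz_i\ge a(M)-b$. In general, (6) is the flow cover inequality of Padberg, Van Roy and Wolsey [12] for a node with inflows $a_ix_{it}$ and setup variables $1-z_i$.

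De Farias and Nemhauser separate (6) with a heuristic. They note that exact separation is NP-hard at arbitrary points of $\mathbb R^{mn}$. They suspect, but do not prove, that it is NP-hard at points of $LPS-PS^1$, which is the case relevant to branch-and-cut.

Hardness is known for several related families. Klabjan, Nemhauser and Tovey [11] proved it for cover inequalities. Del Pia, Linderoth and Zhu proved it for extended cover, $(1,k)$-configuration and weight inequalities [5], and for lifted covers of the complementarity knapsack problem [6]. On the positive side, (6) can be separated in pseudo-polynomial time by solving an equality knapsack problem for each $\lambda$. Linear programs with knapsack cover inequalities can be solved within a factor $1+\epsilon$ in polynomial time [2, 3]. We know of no earlier hardness proof for (6) or (8) at points of the LP relaxation.

We prove the suspected hardness and determine where it comes from. Let $R$ be the largest ratio of two positive sizes on one processor. Let $\kappa$ be the least number such that the positive sizes on each processor lie in $\kappa$ intervals of the form $[\alpha,2\alpha)$. Our results are as follows.

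- Deciding whether a point of $LPS$ violates some inequality (6) is NP-complete. It remains NP-hard for $n=2$ and points of $LPS-PS^1$ that satisfy (2).
- Without any complexity assumption, $Q$ can require extended formulations of size $2^{\Omega(m/\log m)}$.
- At any point of $LPS$, a most violated inequality can be found with $\min\{(mR)^{O(1)},m^{O(\kappa)}\}$ arithmetic operations per processor, however large the sizes are.
- Under the Exponential Time Hypothesis (ETH), the dependence on $R$ and on $\kappa$ is optimal up to the constants in the exponents.

The third result contrasts with the subset sum problem, which is NP-hard even when all numbers are within a factor 2 of each other. It also shows that, unless P = NP, no reduction with polynomially bounded $R$ could have settled the question of [4].

Section 2 gives the construction and the lower bounds that follow from it. Section 3 gives the algorithm, and shows that the hardness does not extend to extreme points of $LPS$.

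## 2 A Family of Hard Instances

We study the first of the following two problems by reducing the second to it.

SEPARATION

INSTANCE: A GAP instance and a rational point $\tilde x\in LPS$.

QUESTION: Does $\tilde x$ violate an inequality (6)?

MULTIPLE-CHOICE SUBSET SUM

INSTANCE: A partition of $M$ into $k\ge2$ lists $G_1,\dots,G_k$ with $g\ge3$ elements each, nonnegative integers $p_i$, $i\in M$, and a nonnegative integer $P$.

QUESTION: Is there a *transversal* $A$, that is, a set with one element from each list, such that $p(A)=P$?

The usual device for cover inequalities is to take $z$ proportional to the sizes, so that a cover is violated exactly when its excess is 1. This alone does not work for (8). After division by $\lambda$, a cover of larger excess has smaller coefficients, and it may be violated whatever the answer to the subset sum problem. We prevent this by placing the lists on different scales.

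Let
$$U=1+\max\{p(M),P\},\qquad C=2g,\qquad T_r=C+C^2+\dots+C^r,\qquad T_0=0.$$
We will use
$$1+T_r<\frac{C^{r+1}}{C-1}\le C^{r+1}.\tag{9}$$
There are two processors. Processor 1 has sizes and capacity
$$a_i=C^rU+p_i\quad(i\in G_r),\qquad b=a(M)-D,\qquad\text{where } D=UT_k+P+1.$$
Thus
$$b=(g-1)UT_k+p(M)-P-1.\tag{10}$$
Because $k\ge2$ and $g\ge3$,
$$a_i<D<b,\quad i\in M.\tag{11}$$
Processor 2 has unit sizes and capacity $m$. It has no covers, and it makes the GAP instance feasible.

Let $Z$ be the *knapsack cover polytope*, the set of $z\in[0,1]^m$ that satisfy (8) for all covers of processor 1. Inequality (8) with $I=M$ implies $\sum_i a_iz_i\ge D$. Hence the point given by $x_{i1}=1-z_i$ and $x_{i2}=z_i$ belongs to $Q$ iff $z\in Z$. In other words, $Z$ is a copy of the face of $Q$ defined by (2).

**Example 1** Take the lists $(0,0,1)$ and $(0,0,2)$, and $P=2$. The sizes are $24,24,25$ and $144,144,146$, with $D=171$ and $b=336$. Let $z_i=a_i/338$.

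Omitting a job of size 24 and the job of size 146 leaves a cover of excess 1. Its inequality is $z(I)\ge1$, and $z(I)=337/338$. Omitting only the job of size 146 leaves a cover of excess 25. The left side of (8) is now $8977/338>25$, so this inequality holds. $\square$

**Lemma 1** *Let $W\in\{b+1,b+2\}$ and $z_i=a_i/W$ for all $i$. Let $I$ be a cover and $A=M-I$.*

*(i) If $A$ is a transversal, then $\lambda=P+1-p(A)$, inequality (8) is equivalent to $z(I)\ge1$, and $z(I)=(b+\lambda)/W$.*

*(ii) If $A$ is not a transversal, then $z$ satisfies (8) strictly.*

**Proof** We have $\lambda=D-a(A)$. If $A$ is a transversal, then $\lambda=P+1-p(A)\le U$, which is smaller than every size. This gives (i).

For (ii), let $r$ be the largest index with $|A\cap G_r|\ne1$. If $|A\cap G_r|\ge2$, then by (9),
$$a(A)\ge U(T_k-T_{r-1})+UC^r\ge UT_k+U\ge D,$$
and $I$ is not a cover. So $G_r\subseteq I$, and
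$$\lambda\le D-U(T_k-T_r)\le U(1+T_r)<\frac{UC^{r+1}}{C-1}.$$
It follows that $\min\{a_i,\lambda\}/\lambda$ equals 1 on the lists after $G_r$, and is at least $1-1/C$ on $G_r$. The cover contains $g-1$ jobs of each later list. Therefore
$$\frac W\lambda\sum_{i\in I}\min\{a_i,\lambda\}z_i\ \ge\ (g-1)U(T_k-T_r)+g\Bigl(1-\frac1C\Bigr)C^rU.\tag{12}$$
Since $C=2g$, we have $g(1-1/C)^2\ge g-1$. With (9), this gives
$$g\Bigl(1-\frac1C\Bigr)C^r\ge(g-1)\frac{C^{r+1}}{C-1}>(g-1)(1+T_r).$$
So the right side of (12) exceeds $(g-1)UT_k+U$. By (10), this number is at least $b+2\ge W$. $\square$

**Theorem 1** *SEPARATION is NP-complete. It remains NP-hard when $n=2$ and $\tilde x$ is a point of $LPS-PS^1$ that satisfies (2).*

**Proof** A processor and a cover certify a positive answer, so the problem is in NP. SUBSET SUM [7] with numbers $q_1,\dots,q_k$ is the case of MULTIPLE-CHOICE SUBSET SUM with lists $(0,0,q_r)$. Build the instance above, and let
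$$\tilde x_{i2}=\frac{a_i}{b+2},\qquad \tilde x_{i1}=1-\tilde x_{i2}.$$
This takes polynomial time. By (11), all coordinates lie between 0 and 1. Lemma 1(ii) with $I=M$ shows that the capacity of processor 1 is respected. Thus $\tilde x\in LPS$, and $\tilde x$ satisfies (2).

Suppose that $\tilde x\in PS^1$. Then $\tilde x$ is a convex combination of points of $LPS$ that satisfy (2) and (5), and such points are integral. Because $a_i<D$ for all $i$, each of them places at least two jobs on processor 2. But (11) gives
$$\sum_{i\in M}\tilde x_{i2}=\frac{b+D}{b+2}<2.$$
Hence $\tilde x\notin PS^1$.

By Lemma 1 with $W=b+2$, the inequality of a cover $I$ is violated iff $M-I$ is a transversal and $\lambda=1$. This holds iff $M-I$ is a transversal with $p(M-I)=P$. $\square$

The points in this proof satisfy (2), so separation of knapsack cover inequalities is NP-complete as well. For polyhedra defined by inequalities of polynomial encoding length, exact optimization and exact separation are polynomially equivalent [9, Theorem 6.4.9]. We obtain the following.

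**Corollary 1** *Exact linear optimization over $Q$ with $n=2$, and over the knapsack cover polytope of a single covering constraint, are NP-hard under Turing reductions.*

We next quantify the hardness. ETH asserts that, for some $c>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{cv})$. By the sparsification lemma [10] and the standard reduction from 3-SAT, it implies the following statement for some $\delta\in(0,1]$:

> SUBSET SUM with $\nu$ numbers cannot be solved in time $2^{\delta\nu}$ times a polynomial in the input length.

The grouping of numbers in the next proof is standard in lower bounds for $k$-SUM; compare [13].

**Theorem 2** *Assume ETH, and let $L$ be the input length. There is $\epsilon>0$ such that, even under the restrictions of Theorem 1,*

*(i) SEPARATION cannot be solved in time $R^\epsilon L^{O(1)}$;*

*(ii) for each fixed $k\ge1/\epsilon$, the instances with $\kappa\le k$ cannot be solved in time $O(L^{\epsilon k})$.*

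**Proof** Let $\epsilon=\delta/3$. With $\nu$ lists $(0,0,q_r)$ we have $C=6$ and $R\le6^\nu$. So $R^\epsilon\le2^{\delta\nu}$, which proves (i).

For (ii), assume $\nu>k$. Divide the numbers into $k$ groups of $\lceil\nu/k\rceil$, adding zeros if necessary. Let $G_r$ list the sums of all subsets of group $r$. The sizes in $G_r$ lie in $[C^rU,2C^rU)$, so $\kappa\le k$. Both $L$ and the construction time are at most $2^{\nu/k}$ times a polynomial in the original input length. An $O(L^{\epsilon k})$ algorithm would then solve SUBSET SUM in time $2^{\epsilon\nu}$ times a polynomial. $\square$

The choice $W=b+1$ yields an unconditional bound. The *extension complexity* $\mathrm{xc}(K)$ of a polytope $K$ is the least number of inequalities in a linear system that projects onto $K$. It does not increase when we pass to a face or an affine image. We denote the stable set polytope of a graph $G$ by $STAB(G)$. The base-four encoding below is that of Pokutta and Van Vyve [14].

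**Theorem 3** *For every graph $G=(V,E)$ with $|V|\ge2$, there is an instance with $n=2$ and $m=3(|V|+|E|)$ such that*
$$\mathrm{xc}(Q)\ge\mathrm{xc}(Z)\ge\mathrm{xc}(STAB(G))-1.$$
*In particular, there is an infinite family of instances with $\mathrm{xc}(Z)\ge2^{\Omega(m/\log m)}$.*

**Proof** Number the edges $1,\dots,|E|$. Take a list $(0,0,4^e)$ for each edge $e$ and a list $(0,0,\sum_{e\ni v}4^e)$ for each node $v$. Let $P=\sum_e4^e$.

No carries occur in base four. So in a transversal $A$ with $p(A)=P$, the nodes whose third entry is chosen form a stable set, and every stable set arises in this way. Let $K$ be the convex hull of the incidence vectors of the complements of these transversals. Then $STAB(G)$ is an affine image of $K$.

Let $z^*_i=a_i/(b+1)$. By (11), $0<z_i^*<1$. By Lemma 1, $z^*\in Z$, and the constraints of $Z$ that are tight at $z^*$ are exactly $z(M-A)\ge1$ for the transversals with $p(A)=P$. We claim that
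$$K=\{\pi:\ \pi z^*=1\text{ and }\pi z\ge1\text{ for all }z\in Z\}.\tag{13}$$
Clearly $K$ is contained in the right side. Conversely, if $\pi$ belongs to the right side, then $z^*$ minimizes $\pi z$ over $Z$. So $\pi$ is a nonnegative combination of the incidence vectors of the tight constraints. The multipliers sum to 1 because $\pi z^*=1$. This proves (13).

Take an extended formulation of $Z$ with $\rho$ inequalities. By LP duality, validity of $\pi z\ge1$ is expressed by linear equations, $\rho$ nonnegative multipliers, and one further inequality. Hence $\mathrm{xc}(K)\le\rho+1$.

Göös, Jain and Watson [8] give a family of bounded-degree graphs with $\mathrm{xc}(STAB(G))\ge2^{\Omega(|V|/\log|V|)}$. For these graphs $m=O(|V|)$, and the last statement follows. $\square$

The recent preprint [15] reports a linear exponent for bounded-degree graphs, which would give $2^{\Omega(m)}$ here. Theorem 3 concerns exact descriptions of $Z$ and $Q$. It is consistent with the result of Bazzi, Fiorini, Huang and Svensson [1] that minimum knapsack has a quasi-polynomial size relaxation with integrality gap at most $2+\epsilon$.

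## 3 Exact Separation

### 3.1 Structure of a Most Violated Inequality

Fix $x\in LPS$ and $t\in N$. Jobs of size zero on processor $t$ do not affect (6), and we discard them. Number the remaining jobs so that
$$x_{1t}\ge x_{2t}\ge\dots\ge x_{mt}.$$
Then $d_i=1-x_{it}=z_i+s_i$ is nondecreasing in $i$.

Given $I\subseteq M$ and $1\le i\le m+1$, let $B_i$ be the total size of the jobs $h<i$ that are not in $I$. We call $I$ *admissible* if
$$\sum_{i\in I,\ i>j}(B_{j+1}-a_i)^+<B_{j+1}\qquad\text{for all } j\notin I.\tag{14}$$
This condition depends only on the sizes and the order of the jobs.

**Example 2** Suppose that all sizes are 1. At the $\ell$-th omitted job, (14) says that $\ell-1$ times the number of later jobs of $I$ is less than $\ell$. So $I$ is admissible iff at most one of its jobs follows the second omitted job. Only $O(m^3)$ of the $2^m$ sets are admissible. $\square$

**Lemma 2** *If $x$ violates an inequality (6) for processor $t$, then some admissible cover has maximum violation.*

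**Proof** Among the covers that maximize $\Phi$, let $I$ be maximal under inclusion. Let $\lambda$ be its excess, and put
$$H=\{i\in I:a_i\ge\lambda\},\qquad y=1-z(H).$$
By (7),
$$0<\Phi(I)=\lambda y-\sum_{i\in H}a_is_i-\sum_{i\in I-H}a_id_i.$$
Since $a_i\ge\lambda$ on $H$, it follows that
$$y>s(H)\ge0.\tag{15}$$

Let $i\in I-H$. Then $I-\{i\}$ is a cover of excess $\lambda-a_i$. In formula (7) for this cover, bound each minimum from above by the excess on $H$ and by the size elsewhere. This gives
$$\Phi(I-\{i\})\ge\Phi(I)+a_i(d_i-y).$$
Hence $d_i\le y$ for all $i\in I-H$.

Next let $J\subseteq M-I$ be nonempty, and put $A=a(J)$. The cover $I\cup J$ has excess $\lambda+A$. By (7) and the choice of $I$,
$$0>\Phi(I\cup J)-\Phi(I)=Ay+\sum_{i\in H}(\lambda+A-a_i)^+z_i-\sum_{h\in J}a_hd_h.\tag{16}$$
Taking $J=\{j\}$ shows that $d_j>y>0$ for all $j\notin I$. So every job of $I$ that follows an omitted job belongs to $H$.

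Now fix $j\notin I$ and take $J=\{1,\dots,j\}-I$, so that $A=B_{j+1}$. By (15), $Ay\ge\sum_{i\in H}(A-a_i)^+s_i$. Together with (16), this yields
$$Ad_j\ \ge\ \sum_{h\in J}a_hd_h\ >\ \sum_{i\in H}(A-a_i)^+d_i\ \ge\ d_j\sum_{i\in I,\ i>j}(A-a_i)^+.$$
Dividing by $d_j$ gives (14). $\square$

### 3.2 Separation Algorithm

We now count the admissible sets. Each of them follows a simple greedy rule with few exceptions, and (14) restricts where the exceptions can occur.

**Lemma 3** *The number of admissible sets is at most $(m+1)^{9\kappa}$. It is also at most $(mR)^{O(1)}$.*

**Proof** Scale the sizes so that they lie in $[1,R]$. Consider the rule that scans the jobs in order and puts $i$ in $I$ iff $a_i\ge B_i/4$. Given an admissible set $I$, call $j$ a *jump* if $j\notin I$ and $a_j\ge B_j/4$. Call $i$ a *hole* if $i\in I$ and $a_i<B_i/4$. These are the exceptions to the rule. Since $B_i$ depends only on earlier decisions, the set of exceptions determines $I$.

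We first show that
$$\text{the intervals }(2a_i,B_i]\text{ of different holes are disjoint.}\tag{17}$$
Suppose that $v$ lies in the intervals of two holes. Let $j$ be the first index with $B_{j+1}\ge v$. Then $j\notin I$, and $j$ precedes both holes. Each hole has size less than $v/2\le B_{j+1}/2$, so each contributes more than $B_{j+1}/2$ to the left side of (14). This is a contradiction.

By (17), and because $B_i>4a_i$ for a hole, an interval $[\alpha,2\alpha)$ contains the size of at most one hole. A jump with size in this interval has $B_j<8\alpha$, so there are at most eight such jumps. Thus there are at most $9\kappa$ exceptions, which proves the first bound.

For the second bound, let $\tau=\log_2(mR)$. We may assume that $I\ne M$. The first omitted job is then a jump. Let $j_1<\dots<j_p$ be the jumps, let $j_{p+1}=m+1$, and put $\beta_\ell=B_{j_\ell}$ for $2\le\ell\le p+1$. Then
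$$\beta_2\ge1,\qquad\beta_{\ell+1}\ge\tfrac54\beta_\ell,\qquad\beta_{p+1}\le mR,$$
so $p-1\le4\tau$.

Let $i_1<\dots<i_q$ be the holes. Their intervals in (17) occur in increasing order inside $[2,mR]$, and the endpoints of each have ratio greater than 2. Therefore
$$q\le\tau,\qquad\prod_{\ell=1}^q\frac{B_{i_\ell}}{a_{i_\ell}}\le2^q\,mR\le(mR)^2.\tag{18}$$

For $u\ge1$, let $\hat u$ be $u$ rounded down to a power of 2. The *profile* of $I$ consists of the three sequences $(\hat\beta_\ell)$, $(\hat a_{i_\ell})$ and $(\hat B_{i_\ell})$. Each is nondecreasing, has $O(\tau)$ terms, and takes its values in a fixed set of at most $\tau+1$ numbers. So there are $2^{O(\tau)}$ profiles. We fix a profile that occurs, and show that $2^{O(\tau)}$ admissible sets have it.

*Choosing the jumps.* We choose them from last to first. Suppose that $2\le\ell\le p$ and that $j_{\ell+1}$ is known. Put
$$\eta=\hat\beta_\ell/4,\qquad\gamma=\hat\beta_{\ell+1}/\hat\beta_\ell.$$
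Then $\gamma$ is a positive integer, $\beta_\ell\ge4\eta$, and $\beta_{\ell+1}<8\gamma\eta$. Since $\beta_\ell/4\le a_{j_\ell}\le\beta_{\ell+1}$, the size of $j_\ell$ lies in $[u\eta,(u+1)\eta)$ for an integer $u$ with $1\le u<8\gamma$.

Consider the jobs $h$ with $j_\ell<h<j_{\ell+1}$ whose sizes lie in this same interval.

- Each such job outside $I$ contributes at least $\eta$ to $\beta_{\ell+1}$. There are fewer than $8\gamma$ of them.
- Each such job in $I$ contributes more than $\beta_\ell-\eta\ge3\eta$ to the left side of (14) for $j=j_\ell$. The right side is at most $\beta_{\ell+1}$, so there are fewer than $3\gamma$ of them.

Thus $j_\ell$ is one of the last $11\gamma$ jobs before $j_{\ell+1}$ with size in the interval. Including the choice of $u$, there are at most $88\gamma^2$ possibilities for $j_\ell$. The product of the ratios $\gamma$ telescopes and is at most $mR$. Allowing $m$ choices for $j_1$, we obtain at most
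$$m\cdot88^{4\tau}(mR)^2=2^{O(\tau)}$$
choices for the jumps.

*Choosing the holes.* We choose them from first to last. Suppose that the jumps and $i_1,\dots,i_{\ell-1}$ are known. Scan the jobs, omitting the jumps, including these holes, and following the rule elsewhere. The resulting set $I'$ agrees with $I$ before $i_\ell$, and it omits $i_\ell$.

The jobs omitted before $i_\ell$ have total size less than $2\hat B_{i_\ell}$. So $i_\ell$ is among the first $2\hat B_{i_\ell}/\hat a_{i_\ell}$ jobs outside $I'$ that have size at least $\hat a_{i_\ell}$. This number depends only on the profile and is at most $4B_{i_\ell}/a_{i_\ell}$. By (18), there are at most $4^\tau(mR)^2=2^{O(\tau)}$ choices for the holes.

Altogether there are $2^{O(\tau)}=(mR)^{O(1)}$ admissible sets. $\square$

**Theorem 4** *Given $x\in LPS$, one can find for each processor a most violated inequality (6), or verify that none is violated, with $\min\{(mR)^{O(1)},m^{O(\kappa)}\}$ arithmetic operations per processor on numbers of polynomial length.*

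**Proof** Compute the slacks in (4) once. For each processor, sort the jobs as in section 3.1. If $I$ is admissible, then $I\cap\{1,\dots,h\}$ is admissible for the first $h$ jobs. We can therefore list the admissible sets for $h=1,\dots,m$ in turn. Extend each set of the previous list in both ways, and keep the extensions that satisfy (14).

Each test takes $O(m^2)$ operations. Deleting jobs increases neither $R$ nor $\kappa$, so Lemma 3 bounds the length of every list. Finally, evaluate $\Phi$ on the covers in the last list. By Lemma 2, if any cover is violated, the best of these has maximum violation. $\square$

By [9], linear optimization over $Q$ therefore takes polynomial time whenever $R$ is polynomially bounded or $\kappa$ is fixed. The same holds for linear programs strengthened by all knapsack cover inequalities of rows with either property. We have not optimized the exponents, and we make no claim about speed in practice. By Theorem 2, under ETH, they can be reduced by at most constant factors.

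### 3.3 Extreme Points

For general 0-1 programs, several families remain hard to separate at extreme points of the LP relaxation [5]. Unless P = NP, Theorem 1 has no such extension.

We use the observation on which the heuristic of [4] is based. Suppose that (1) is tight for $t$, and let $I_t=\{i:x_{it}>0\}$. Then $I_t$ has excess $\lambda=\sum_{i\in I_t}a_i(1-x_{it})$. Its inequality is violated if some $u\in I_t$ has $z_u>0$ and $a_u>\lambda$.

**Proposition 1** *Every extreme point $x$ of $LPS$ outside $PS^1$ violates (6) for some processor $t$, with $I=I_t$ or with $I=I_t-\{v\}$ for some job $v$.*

**Proof** Join job $i$ to processor $j$ if $0<x_{ij}<1$. Because (5) fails, some component $F$ of this graph has at least two edges. Call a node of $F$ *active* if its constraint, (1) or (4), is tight and has a nonzero coefficient on an edge of $F$.

Since $x$ is extreme, $F$ has at least as many active nodes as edges. So $F$ is a tree with at most one inactive node, or it has exactly one cycle and all its nodes are active. In either case, $F$ has an active leaf or is itself a cycle.

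An active job cannot have exactly one fractional variable, so an active leaf is a processor $t$. Its neighbor $u$ has another edge, and hence $z_u>0$. The excess of $I_t$ is $a_u(1-x_{ut})<a_u$, so the inequality of $I_t$ is violated.

Suppose now that $F$ is a cycle. If the two sizes at each of its processors were equal, we could move $x$ in both directions by adding and subtracting a small amount on alternate edges. So some processor $t$ has neighbors $u,v$ with $a_u>a_v$. Both jobs are active, and $I_t$ has excess $\lambda=a_uz_u+a_vz_v$.

If $\lambda<a_u$, the inequality of $I_t$ is violated. Otherwise $I_t-\{v\}$ has excess
$$\lambda'=\lambda-a_v=a_uz_u-a_vx_{vt},$$
which lies strictly between 0 and $a_u$. By (7), its violation is $\lambda'(1-z_u)>0$. $\square$
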